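# Pooling the Weights in Noise-Resilient Extended Dynamic Mode Decomposition: When It Is Exact under Gaussian Noise and What It Changes

Claude

*Autonomous unpublished manuscript*

Abstract— **Noise-resilient extended dynamic mode decomposition (NREDMD) weights each snapshot using the covariance of its own lifted noise. Its closed-form version pools these covariances. We ask, for Gaussian measurement noise, when pooling is harmless and what it changes. We first prove that the lifted covariance is independent of the state only if the dictionary is affine. For independent samples from a compactly supported density, exact weights, and an invariant dictionary with invertible Koopman matrix, we deduce that the two estimators are asymptotically equivalent if and only if the dictionary is affine. We then consider the monomials of degrees $1$ to $d$, noise level $\sigma$, well-spread data, and dynamics within $\epsilon$ of an invertible linear map. If $\sigma+\epsilon$ is small and either $d=2$ or $\epsilon\le\sigma$, the NREDMD block from degree $p$ to degree $q\neq p$ is $O((\sigma+\epsilon)^{|q-p|+1})$, uniformly in the number of snapshots. Hence NREDMD suppresses spurious nonlinear terms to higher order than the pooled method, but also erases true ones. For $d=2$, at least two states, enough generic snapshots, and small fixed $\epsilon$, its limit points as $\sigma\to0$ are exactly linear models.**

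## I. INTRODUCTION

Extended dynamic mode decomposition (EDMD) approximates the Koopman operator by a linear regression between lifted snapshots. When the states are measured with noise, the covariance of the lifted noise depends on the state. Haseli and Cortés [1] proposed NREDMD, which accounts for this by element-wise weighted total least squares (EWTLS). That problem is nonconvex, so they also proposed to pool the covariances and solve a total least squares (TLS) problem. They argued that the two problems typically share a minimizer for large datasets, and used the pooled problem in all their simulations.

This leaves open what the individual weights actually do. For which dictionaries can they be pooled, and how do the two Koopman matrices differ otherwise?

*Literature Review.* EDMD was introduced in [2]. TLS corrections for measurement noise were developed for dynamic mode decomposition in [3], [4], and for lifted systems with inputs in [5]. The consistency and computation of EWTLS are treated in [6], [7]. Asymptotic normality is known for TLS [8] and EWTLS [9], and the first step in the proof of our Theorem 4.3 is an argument of that type. In [6]–[9] the covariances are given matrices, so the structure they inherit from a dictionary plays no role. Covariance weighting of lifted data is also standard in geometric fitting [10].

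The Koopman operator preserves products. This property is imposed as a constraint in [11], [12], and related consistency relations are restored by reprojection in [13]. We find that the NREDMD weights can impose it approximately, without any constraint.

Our study of the lifted covariance uses the Hermite expansion of a Gaussian variance, see e.g. [14], and the Bargmann isometry [15]. Bounding the growth of an entire function is a classical route to Gaussian characterization theorems. A rigidity theorem of similar flavor, for posterior means, appears in [16]. We have not found Theorem 4.1 below in the literature.

*Statement of Contributions:* We prove¹ that a real function whose variance under Gaussian noise is a polynomial in the state must itself be a polynomial. One noise level suffices, and no smoothness is assumed. Under the hypotheses of Theorem 4.3, this implies that NREDMD and its pooled version differ at order $N^{-1/2}$ for every non-affine invariant dictionary. In particular, the conclusion of [1, Remark 5.5] fails for these dictionaries. We then study monomial dictionaries near an invertible linear system, where the span need not be invariant. In that regime we show that NREDMD is almost multiplicative, derive the block bounds stated in the abstract, and prove that for quadratic dictionaries in at least two states it generically collapses to a linear model.

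¹ We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the Euclidean norm of the coefficients of a polynomial. The imaginary unit is $\mathrm i$, and $z\cdot z=\sum_j z_j^2$ for $z\in\mathbb C^n$. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$. Constants $c$ may change from line to line.

## II. PRELIMINARIES

We recall the two estimators and some facts on Gaussian smoothing.

### A. NREDMD and Its Pooled Version

Consider the system $x^+=T(x)$ on $\mathbb R^n$ and the measurements

$$\tilde x_i=x_i+\sigma\xi_i,\qquad \tilde y_i=y_i+\sigma\eta_i,\qquad y_i=T(x_i),\qquad i\in\{1,\dots,N\},$$

where $\sigma>0$. Gaussian noise with any positive definite covariance takes this form after a linear change of coordinates.

Throughout, the dictionary $D=[D_1,\dots,D_m]$ is continuous, satisfies $\mathbb E|D(z+\sigma\xi)|^4<\infty$ for all $z$, and is such that $1,D_1,\dots,D_m$ are linearly independent. Define

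$$b(z)=\mathbb E[D(z+\sigma\xi)]-D(z),\qquad C(z)=\operatorname{Cov}[D(z+\sigma\xi)].$$

The independence condition makes $C(z)$ positive definite, as required by [1, Assumption 4.3].

These functions are evaluated at base points $(x_i^\circ,y_i^\circ)$. The choice $(x_i,y_i)$ gives the *exact weights* of [1, Eq. (9)]. The choice $(\tilde x_i,\tilde y_i)$ gives the *plug-in weights* of [1, Remark 4.7]. Let $C_i^X=C(x_i^\circ)$, $C_i^Y=C(y_i^\circ)$, $a_i=D(\tilde x_i)-b(x_i^\circ)$, and

$$r_i(K)=D(\tilde y_i)-b(y_i^\circ)-a_iK,\qquad S_i(K)=K^TC_i^XK+C_i^Y.$$

The subscript "av" denotes an average over $i$. Eliminating the corrections from problems (10) and (12) of [1], cf. [7], leaves the costs

$$Q^{\rm EW}(K)=\frac1N\sum_{i=1}^N r_iS_i^{-1}r_i^T,\qquad Q^{\rm TLS}(K)=\frac1N\sum_{i=1}^N r_iS_{\rm av}^{-1}r_i^T. \tag{1}$$

We denote global minimizers by $K^{\rm EW}$ and $K^{\rm TLS}$. Differentiation gives

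$$\nabla Q^{\rm EW}(K)=-\frac2N\sum_{i=1}^N\big(a_i^Tr_i+C_i^XKS_i^{-1}r_i^Tr_i\big)S_i^{-1}. \tag{2}$$

The same formula holds for $Q^{\rm TLS}$ with $C^X_{\rm av},S_{\rm av}$ in place of $C_i^X,S_i$.

### B. Gaussian Smoothing

If $\mathbb E|u(x+\xi)|<\infty$ for all $x$, then $Pu(x)=\mathbb E[u(x+\xi)]$ extends to the entire function

$$Pu(z)=(2\pi)^{-n/2}\int u(s)e^{-(s-z)\cdot(s-z)/2}\,ds,$$

which satisfies

$$|Pu(x+\mathrm iy)|\le e^{|y|^2/2}\,P|u|(x). \tag{3}$$

Let $f:\mathbb R^n\to\mathbb C$ satisfy $P|f|^2<\infty$ on $\mathbb R^n$. Put $g=Pf$ and $V_f=P(f^2)-g^2$. For real $f$, $V_f(x)$ is the variance of $f(x+\xi)$. Expansion in the Hermite polynomials $H_\alpha$ gives

$$f(x+\xi)=\sum_\alpha\frac{\partial^\alpha g(x)}{\alpha!}H_\alpha(\xi)\ \text{ in }L^2,\qquad V_f(x)=\sum_{\alpha\ne0}\frac{(\partial^\alpha g(x))^2}{\alpha!}. \tag{4}$$

## III. PROBLEM STATEMENT

Our probabilistic statements use the following sampling model.

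*Assumption 3.1:* The map $T$ is continuous. The states $x_i$ are i.i.d. with a compactly supported density. The vectors $\xi_i,\eta_i$ are standard Gaussian, independent of each other and of the states.

We address two questions.

1. For which invariant dictionaries is $K^{\rm EW}-K^{\rm TLS}$ negligible compared with the statistical error $N^{-1/2}$?
2. What structure does $K^{\rm EW}$ have that $K^{\rm TLS}$ lacks?

Section IV answers the first question for exact weights and invertible Koopman matrices. Section V answers the second for monomial dictionaries near linear systems, with either choice of weights.

## IV. DICTIONARIES FOR WHICH POOLING IS EXACT

The costs in (1) coincide if $C$ is constant. We first determine when this happens, and then show that no other mechanism makes the estimators equivalent.

### A. Rigidity of the Lifted Covariance

*Theorem 4.1: (Polynomial Variance Forces a Polynomial Observable):* Let $f:\mathbb R^n\to\mathbb C$ be measurable, with $P|f|^2<\infty$ on $\mathbb R^n$. Assume that $f$ is real or that $P|f|^2$ has polynomial growth. If $V_f$ agrees with a polynomial on a set of positive Lebesgue measure, then $f$ agrees almost everywhere with a polynomial. □

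*Proof:* Put $g=Pf$ and $h=P(f^2)$. By analyticity, $V_f=h-g^2$ is a polynomial on $\mathbb C^n$. If $f$ is real, (4) gives $|\nabla g|^2\le V_f$ on $\mathbb R^n$, so $g$ and $h$ have polynomial growth there. In both cases, therefore, there is an integer $p\ge1$ with

$$P|f|^2(x)\le c(1+|x|^2)^p,\qquad |V_f(z)|\le c(1+|z|^2)^p.$$

For $t\ge1$ we have $1+|x|^2+|y|^2\le(t+|x|^2)(1+|y|^2/t)$. Hence

$$|V_f(x+\mathrm iy)|\le c\,(t+|x|^2)^pe^{|y|^2/t}. \tag{5}$$

Here and below, $c$ is independent of $t$. For integers $t\ge2$, let $\beta_t\in[0,\infty]$ be the least constant such that

$$|g(x+\mathrm iy)|^2\le\beta_t\,(t+|x|^2)^pe^{|y|^2/t}\quad\text{for all }x,y\in\mathbb R^n. \tag{6}$$

Since $g^2=h-V_f$, (3) and (5) give $\beta_2<\infty$. We show that (6) improves itself from $t$ to $t+1$.

*Step 1: an integral identity.* Let $\zeta\in\mathbb C^n$ have density $\pi^{-n}e^{-|\zeta|^2}$. The monomials $\zeta^\alpha/\sqrt{\alpha!}$ are orthonormal. By (4), the Taylor series of $g(x+\zeta)$ and $g(x+\bar\zeta)$ converge in $L^2$, and $h(x)=\mathbb E[g(x+\zeta)g(x+\bar\zeta)]$ for real $x$. That is,

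$$h(z)=\pi^{-n}\iint g(s+\mathrm iw)\,g(s-\mathrm iw)\,e^{-(s-z)\cdot(s-z)-|w|^2}\,ds\,dw \tag{7}$$

for real $z$. Because $\beta_2<\infty$, the integral defines an entire function. Thus (7) holds on $\mathbb C^n$.

*Step 2: a contour shift.* Suppose that $\beta_t<\infty$, and let $z=x+\mathrm iy$. For fixed $w$, the integrand in (7) is entire in $s$ and has Gaussian decay when $\operatorname{Im}s$ is bounded. We may therefore replace $s$ by $s+\mathrm iv$, where $v=ty/(t+1)$. By (6),

$$|g(s+\mathrm i(v+w))\,g(s+\mathrm i(v-w))|\le\beta_t(t+|s|^2)^pe^{(|v|^2+|w|^2)/t}.$$

The shifted kernel has modulus $e^{-|s-x|^2+|y-v|^2-|w|^2}$, and $|y-v|^2+|v|^2/t=|y|^2/(t+1)$. Integrating in $w$, we obtain

$$|h(z)|\le\beta_t\,e^{|y|^2/(t+1)}\Big(1-\frac1t\Big)^{-n/2}\pi^{-n/2}\int(t+|s|^2)^pe^{-|s-x|^2}\,ds.$$

Write $t+|s|^2=a+\delta$ with $a=t+|x|^2$. Under the density $\pi^{-n/2}e^{-|s-x|^2}$, the variable $\delta$ has mean $n/2$, and $\mathbb E|\delta|^k\le c\,a^{k/2}$ for $k\le p$. The binomial formula gives $\mathbb E(a+\delta)^p\le(1+c/t)a^p$. Combining this with (5) and $g^2=h-V_f$ yields

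$$\beta_{t+1}\le(1+c/t)\beta_t+c.$$

*Step 3: conclusion.* The recursion shows that $\beta_t$ grows at most polynomially in $t$. Taking $t=2+\lceil|y|^2\rceil$ in (6), we see that $g$ has polynomial growth on $\mathbb C^n$. By Liouville's theorem, $g$ is a polynomial. The Hermite series (4) is then finite, which proves the claim. ∎

The second part of the next result concerns covariances that are constant up to a scalar factor, which one might hope to remove by rescaling rows.

*Corollary 4.2: (Dictionaries with Constant or Proportional Covariances):* Let $\mathcal O\subset\mathbb R^n$ have positive measure.

(i) $C$ is constant on $\mathcal O$ if and only if $D$ is affine.

(ii) Let $m\ge2$ and let $D$ have polynomial growth. If $C(z)=w(z)C_0$ on $\mathcal O$ for a scalar function $w$, then $D$ is polynomial and $m\le n$. □

*Proof:* Rescale so that $\sigma=1$. Let $f$ be a real polynomial of degree $q\ge1$, with leading homogeneous part $f^{\rm top}$. By (4), $V_f$ has degree $2q-2$ and leading part $|\nabla f^{\rm top}|^2$. Applying this and Theorem 4.1 to each $D_j$ proves the nontrivial direction of (i).

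For (ii), change basis so that $C_0=I$. By analyticity, $C=wI$ everywhere, with $w=C_{11}$. For $j\ne k$ we have $V_{D_j+\mathrm iD_k}=0$, so $D$ is polynomial by Theorem 4.1. Moreover, $V_{Dv}=w$ for every unit vector $v$. All the functions $Dv$ thus have the same degree, and $|\nabla(D^{\rm top}v)|^2=w^{\rm top}$. At a point where $w^{\rm top}\ne0$, the linear map $v\mapsto\nabla(D^{\rm top}v)$ from $\mathbb R^m$ to $\mathbb R^n$ is injective. ∎

### B. Asymptotic Equivalence of the Estimators

*Theorem 4.3: (Pooling Is Asymptotically Exact Only for Affine Dictionaries):* Let Assumption 3.1 hold and use exact weights. Suppose that $D(y_1)=D(x_1)\bar K$ almost surely for an invertible matrix $\bar K$, and that $G=\mathbb E[D(x_1)^TD(x_1)]$ is positive definite. Then, almost surely, both costs in (1) have unique minimizers for large $N$, and these converge to $\bar K$. Moreover:

(i) If $D$ is affine, the two costs are identical.

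(ii) Otherwise, $\sqrt N(K^{\rm EW}-K^{\rm TLS})$ converges in law to a centered Gaussian matrix with nonzero covariance. In particular, $\mathbb P(K^{\rm EW}=K^{\rm TLS})\to0$. □

*Proof:* Statement (i) holds because $C$ is constant.

*Step 1: consistency and linearization.* Let

$$z_i=[a_i,\ D(\tilde y_i)-b(y_i)],\qquad \Gamma_i=\operatorname{blkdiag}(C_i^X,C_i^Y),\qquad U=[-K^T,I]^T.$$

The $i$th term of $Q^{\rm EW}$ is $z_iU(U^T\Gamma_iU)^{-1}U^Tz_i^T$. It depends only on the range of $U$, so it extends continuously to the compact Grassmannian of $m$-planes in $\mathbb R^{2m}$.

Given $x_i$, the row $z_i$ has mean $D(x_i)[I,\bar K]$, covariance $\Gamma_i$, and bounded fourth moment. The $\Gamma_i$ lie in a compact set of positive definite matrices. By the uniform law of large numbers, $Q^{\rm EW}$ converges almost surely and uniformly to

$$m+\mathbb E\big|D(x_1)[I,\bar K]U(U^T\Gamma_1U)^{-1/2}\big|^2.$$

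Since $G$ is positive definite, the only minimizing plane is $\ker[I,\bar K]$, which corresponds to $K=\bar K$. The planes parametrized by matrices $K$ form an open set. Hence minimizers eventually exist and converge to $\bar K$.

The Hessians also converge uniformly near $\bar K$. Their limit at $\bar K$ is $2\mathcal H$, where $\mathcal H(\Delta)=\mathbb E[D(x_1)^TD(x_1)\Delta S_1^{-1}]$ is positive definite. This gives uniqueness. The same reasoning applies to $Q^{\rm TLS}$, with $\mathbb E\Gamma_1$ and $\mathbb ES_1$ in place of $\Gamma_1$ and $S_1$.

From now on, evaluate $r_i,S_i$ at $\bar K$ and put

$$M_i=a_i^Tr_i+C_i^X\bar K,\qquad R_i=r_i^Tr_i-S_i,\qquad B_i=C_i^X\bar KS_i^{-1}.$$

The matrices $M_i,R_i$ are square integrable and have zero mean given $x_i$. By (2), the gradients of the two costs at $\bar K$ are

$$-\frac2N\sum_i(M_i+B_iR_i)S_i^{-1}\quad\text{and}\quad-\frac2N\sum_i\big(M_i+C^X_{\rm av}\bar KS_{\rm av}^{-1}R_i\big)S_{\rm av}^{-1}.$$

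Let $\bar B=\mathbb E[C_1^X]\bar K(\mathbb ES_1)^{-1}$. Taylor expansion of the gradients gives $K^{\rm EW}-K^{\rm TLS}=\frac1N\sum_i\phi_i+o_{\mathbb P}(N^{-1/2})$, where

$$\phi_i=\mathcal H^{-1}\big((M_i+B_iR_i)S_i^{-1}\big)-G^{-1}(M_i+\bar BR_i).$$

By the central limit theorem, it remains to show that $D$ is affine if $\phi_1=0$ almost surely.

*Step 2: the interaction of the two noises.* Drop the index $1$. If $\phi=0$, there is a deterministic linear map $\mathcal L$ such that

$$(M+BR)S^{-1}=\mathcal L(M,R)\quad\text{almost surely}. \tag{8}$$

Given $x$, the rows $e=a-D(x)$ and $e'=D(\tilde y)-b(y)-D(y)$ are independent and centered, with covariances $C^X$ and $C^Y$. Also, $r=e'-e\bar K$. Up to terms involving at most one of $e,e'$, the matrix $M$ equals $e^Te'$, and $R$ equals $-\bar K^Te^Te'-e'^Te\bar K$.

Fix $Z\in\mathbb R^{m\times m}$. Multiply (8) by the scalar $e(C^X)^{-1}Z(C^Y)^{-1}e'^T$ and take the expectation given $x$. The terms involving at most one noise vanish, and $e^Te'$ is replaced by $Z$. Therefore

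$$\big(Z-B(\bar K^TZ+Z^T\bar K)\big)S^{-1}=\mathcal L(Z,-\bar K^TZ-Z^T\bar K). \tag{9}$$

The right-hand side does not depend on $x$.

Suppose that $m\ge2$. Taking $Z=\bar K^{-T}J$ shows that $JS^{-1}$ is almost surely constant for every skew-symmetric $J$. These matrices have no common null vector, so $S$ is constant. Taking $Z=\bar K^{-T}$ then shows that $B$ is constant.

Suppose that $m=1$, and write $\mathcal L(M,R)=l_1M+l_2R$. Averaging (8) over $e$ gives

$$(1/S-l_1)D(x)e'+(B/S-l_2)(e'^2-C^Y)=0.$$

Since $D$ is continuous and nonconstant, the conditional support of $e'$ contains an interval. Hence $B/S=l_2$. Equation (9) now shows that $S$ is constant, and hence so is $B$.

In both cases, $C(x)=BS\bar K^{-1}$ is constant on a set of positive measure. Corollary 4.2(i) shows that $D$ is affine. ∎

*Remark 4.4: (Relation to the Common Minimizer Claim):* Theorem 5.4 of [1], stated there without proof, concerns variants of the two problems with additional bounds on the corrections. Remark 5.5 of [1] treats these bounds as inactive and concludes that the unconstrained minimizers coincide. Theorem 4.3 rules out that conclusion. We make no claim about the constrained variants. □

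## V. THE EFFECT OF THE WEIGHTS FOR MONOMIAL DICTIONARIES

Let $D$ consist of all monomials of degrees $1,\dots,d$, where $d\ge2$, and let $\mathcal V$ be their span. We identify $g\in\mathcal V$ with its column of coefficients, so that a matrix $K$ acts on $\mathcal V$. We extend this action by $K1=1$. The block $K_{qp}$ maps homogeneous polynomials of degree $p$ to those of degree $q$.

We consider systems of the form

$$T(x)=Ax+\epsilon F(x),$$

with $A$ invertible, $F$ continuous, and $\epsilon\ge0$. Put $\tau=\sigma+\epsilon$. The matrix $K^A$ defined by $K^Ag=g\circ A$ is block diagonal. All results of this section hold for both exact and plug-in weights.

*Assumption 5.1:* With $\rho_i=1+|\xi_i|+|\eta_i|$, there is $\Lambda\ge1$ such that

$$|x_i|,\,|F(x_i)|\le\Lambda,\qquad\frac1N\sum_i\rho_i^{4d}\le\Lambda,\qquad\|h\|\le\frac\Lambda N\sum_i|h(x_i)|$$

for all $i$ and all polynomials $h$ of degree at most $2d$.

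Under Assumption 3.1, this holds almost surely for each $N\ge\binom{n+2d}{n}$ with a finite random $\Lambda$. By the uniform law of large numbers, it also holds almost surely for all large $N$ with a deterministic $\Lambda$. In Sections V-A and V-B, the constants $c$ and $\tau_0\in(0,1]$ depend only on $n,d,A,\Lambda$.

### A. NREDMD Is Almost Multiplicative

For a polynomial $g$, a point $z$, and a scale $s>0$, define

$$[g]_{z,s}=\sum_{1\le|\alpha|\le d}s^{|\alpha|}|\partial^\alpha g(z)|.$$

Let $\deg g\le d$. All norms on such polynomials modulo constants are equivalent. Applying this to $u\mapsto g(z+\sigma u)$ shows that the standard deviation of $g(z+\sigma\xi)$ is comparable to $[g]_{z,\sigma}$, and that its bias is at most $c[g]_{z,\sigma}$. Also, by Taylor's formula,

$$|g(z')-g(z)|+[g]_{z',s}\le c\rho^d[g]_{z,s}\qquad\text{if }|z'-z|\le\rho s,\ \rho\ge1. \tag{10}$$

Put $\nu_i=[g]_{y_i,\sigma}+[Kg]_{x_i,\sigma}$. These facts imply that, for every $K$ and $g\in\mathcal V$,

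$$\big|r_i(K)g-g(y_i)+(Kg)(x_i)\big|\le c\rho_i^d\nu_i, \tag{11a}$$

$$c^{-1}\rho_i^{-d}\nu_i\le\big(g^TS_i(K)g\big)^{1/2}\le c\rho_i^d\nu_i. \tag{11b}$$

*Lemma 5.2: (Residual Bound at Each Snapshot):* Let Assumption 5.1 hold, and suppose that $d=2$ or $\epsilon\le\sigma$. If $Q^{\rm EW}(K)\le Q^{\rm EW}(K^A)$, there are $w_i\ge1$ with $\frac1N\sum_iw_i\le c$ such that

$$|g(y_i)-(Kg)(x_i)|\le w_i\,\frac\tau\sigma\big([g]_{y_i,\sigma}+[Kg]_{x_i,\sigma}\big) \tag{12}$$

for all $i$ and all polynomials $g$ of degree at most $d$. □

*Proof:* Adding a constant to $g$ changes neither side, so let $g\in\mathcal V$. Define

$$\chi_i(K)=(r_iS_i^{-1}r_i^T)^{1/2}=\max_{g\ne0}\frac{|r_ig|}{(g^TS_ig)^{1/2}}.$$

For the matrix $K^A$, we claim that $|g(y_i)-g(Ax_i)|\le c(\tau/\sigma)\nu_i$. If $\epsilon\le\sigma$, this follows from (10). If $d=2$, it follows from the invertibility of $A$ and the exact trapezoid rule

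$$g(y_i)-g(Ax_i)=\tfrac\epsilon2F(x_i)\cdot\big(\nabla g(y_i)+\nabla g(Ax_i)\big).$$

By (11), $\chi_i(K^A)\le c\rho_i^{2d}\tau/\sigma$. Consequently,

$$\frac1N\sum_i\chi_i(K)^2\le Q^{\rm EW}(K^A)\le c(\tau/\sigma)^2.$$

For the matrix $K$, (11) bounds the left-hand side of (12) by $c\rho_i^d(1+\chi_i(K))\nu_i$. We may thus take $w_i=c\rho_i^d(1+\chi_i(K)\sigma/\tau)$. Its average is bounded by the Cauchy–Schwarz inequality. ∎

The point of (12) is that a different observable may be tested at each snapshot. An observable that is flat at $y_i$ is almost free of noise there.

*Theorem 5.3: (Graded Structure of NREDMD):* Let Assumption 5.1 hold, and suppose that $d=2$ or $\epsilon\le\sigma$. There are $c,\tau_0$ such that, for $\tau\le\tau_0$, the cost $Q^{\rm EW}$ has a minimizer, and every minimizer satisfies

$$\|(K^{\rm EW}-K^A)_{qp}\|\le c\,\tau^{|q-p|+1},\qquad1\le p,q\le d. \tag{13}$$

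Moreover, for every linear form $\ell$ with $\|\ell\|=1$,

$$\|K^{\rm EW}(\ell^2)-(K^{\rm EW}\ell)^2\|\le c\,\tau^2. \tag{14}$$

□

*Proof:* We prove the bounds for every $K$ with $Q^{\rm EW}(K)\le Q^{\rm EW}(K^A)$. This sublevel set is then compact, so a minimizer exists.

Let $E=K-K^A$, so that $E1=0$. We have $(\tau/\sigma)[g]_{z,\sigma}\le[g]_{z,\tau}$ and $|y_i-Ax_i|\le\Lambda\tau$. Thus (10) and (12) give

$$|(Eg)(x_i)|\le cw_i\big([g]_{Ax_i,\tau}+[Eg]_{x_i,\tau}\big). \tag{15}$$

*Step 1: central moments of the error.* Fix a unit linear form $\ell$ and let $\lambda=\ell\circ A$. For $1\le k\le d$, define

$$\mu_k=\sum_{j=1}^k\binom kj(-\lambda)^{k-j}E(\ell^j).$$

Equivalently, $\mu_k(x)$ is the value at $x$ of $E\big((\ell-\lambda(x))^k\big)$. The polynomial $\mu_k$ has degree at most $2d$ and vanishes at $0$. Writing $\ell-t=(\ell-\lambda(x))+(\lambda(x)-t)$, we obtain for every $t\in\mathbb R$

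$$E\big((\ell-t)^k\big)=\sum_{j=1}^k\binom kj\mu_j\,(\lambda-t)^{k-j}. \tag{16}$$

Apply (15) to $g=(\ell-\lambda(x_i))^k$. Then $(Eg)(x_i)=\mu_k(x_i)$ and $[g]_{Ax_i,\tau}\le c\tau^k$. The $j$th term of (16) vanishes to order at least $k-j$ at $x_i$. Therefore

$$|\mu_k(x_i)|\le cw_i\Big(\tau^k+\sum_{j<k}\tau^{k-j}\|\mu_j\|+\tau\|\mu_k\|\Big).$$

Average over $i$ and use Assumption 5.1. For small $\tau_0$, the last term is absorbed in the left-hand side. Induction on $k$ gives

$$\|\mu_k\|\le c\tau^k,\qquad1\le k\le d. \tag{17}$$

Since $K(\ell^2)-(K\ell)^2=\mu_2-\mu_1^2$, this proves (14).

*Step 2: blocks with $q\le p$.* Finitely many powers $\ell^p$ span the homogeneous polynomials of degree $p$. It is thus enough to bound the homogeneous parts of

$$E(\ell^p)=\sum_{k=1}^p\binom pk\mu_k\lambda^{p-k}. \tag{18}$$

For $j\ge0$, the part of degree $p-j$ involves the part of $\mu_k$ of degree $k-j$. As $\mu_k(0)=0$, only $k\ge j+1$ contributes. The bound follows from (17).

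*Step 3: blocks with $q>p$.* Fix $1\le j\le d-1$. Let $\kappa_k$ be the part of $\mu_k$ of degree $k+j$, and put

$$\Theta(p)=\sum_{k=1}^d\binom pk\kappa_k\lambda^{d-k},\qquad p\in\{0,\dots,d\}.$$

By (18), $\Theta(p)$ is $\lambda^{d-p}$ times the part of $E(\ell^p)$ of degree $p+j$. Since $\deg E(\ell^p)\le d$, it vanishes at the $j+1$ points $p=0,\,d-j+1,\dots,d$.

The terms with $k>j$ are $O(\tau^{j+1})$ by (17). The remaining terms form a polynomial in $p$ of degree at most $j$, which is therefore $O(\tau^{j+1})$ at those $j+1$ points. Lagrange interpolation gives $\Theta(p)=O(\tau^{j+1})$ for all $p\le d$. Multiplication by $\lambda^{d-p}$ is injective because $A$ is invertible, and (13) follows. ∎

### B. Comparison with the Pooled Method

For numbers $t_1,\dots,t_N$, let $\Pi[t_i]\in\mathcal V$ be the least squares fit of these values at the nodes $x_i$.

*Proposition 5.4: (State Equation of the Pooled Method):* Let Assumption 5.1 hold. There are $c,\tau_0$ such that, for $\tau\le\tau_0$, the cost $Q^{\rm TLS}$ has a minimizer, and every minimizer satisfies

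$$\big\|K^{\rm TLS}\ell-\ell\circ A-\epsilon\,\Pi[\ell(F(x_i))]-\sigma\,\Pi[\ell(\eta_i-A\xi_i)]\big\|\le c\tau^2$$

for every unit linear form $\ell$. □

*Proof:* Let $g\in\mathcal V$. Apply Assumption 5.1 to the polynomials $(\partial_jg)\circ A$ and use $|y_i-Ax_i|\le\Lambda\tau$. For small $\tau_0$, this gives $\frac1N\sum_i[g]_{y_i,\sigma}\ge c^{-1}\sigma\|g\|$. By (11b) and the Cauchy–Schwarz inequality,

$$c^{-1}\sigma^2I\preceq S_{\rm av}(K)\preceq c\sigma^2(1+\|K\|)^2I.$$

The estimates leading to (11) also give

$$\|C^X_{\rm av}\|\le c\sigma^2,\qquad|a_i-D(x_i)|\le c\sigma\rho_i^d,\qquad|r_i(K^A)|\le c\tau\rho_i^d.$$

By Assumption 5.1, $\frac1N\sum_iD(x_i)^TD(x_i)\succeq c^{-1}I$. The same bound then holds for $\frac1N\sum_ia_i^Ta_i$.

Suppose that $Q^{\rm TLS}(K)\le Q^{\rm TLS}(K^A)$, and let $E=K-K^A$. Since $Q^{\rm TLS}(K^A)\le c(\tau/\sigma)^2$, we have

$$\frac1N\sum_i|r_i(K)|^2\le c\tau^2(1+\|K\|)^2.$$

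As $r_i(K)=r_i(K^A)-a_iE$, it follows that $\|E\|\le c\tau(1+\|E\|)$. Hence $\|E\|\le c\tau$, and a minimizer exists.

At a minimizer, the pooled form of (2) gives $\frac1N\sum_ia_i^Tr_i(K)=O(\tau^2)$. Linear forms have no bias, so

$$r_i(K)\ell=\ell\big(\epsilon F(x_i)+\sigma(\eta_i-A\xi_i)\big)-a_iE\ell.$$

Replacing $a_i$ by $D(x_i)$ changes the averaged equation by $O(\sigma\tau)$. Thus $E\ell$ satisfies the normal equations defining $\Pi$ up to $O(\tau^2)$, which proves the claim. ∎

*Corollary 5.5: (Spurious and True Nonlinear Terms):* Let Assumption 3.1 hold.

(i) Let $\epsilon=0$, fix $N\ge\binom{n+2d}{n}$, and let $2\le q\le d$. Almost surely, as $\sigma\to0$, we have $K^{\rm EW}_{q1}=O(\sigma^q)$, whereas $\sigma^{-1}K^{\rm TLS}_{q1}$ has a nonzero limit.

(ii) Let $F$ be homogeneous quadratic, and write $F^*\ell=\ell\circ F$, so that the true quadratic block is $\epsilon F^*$. Suppose that $d=2$ or $\epsilon\le\sigma$. There are deterministic $c,\tau_0$ such that, for $\tau\le\tau_0$, almost surely

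$$\limsup_{N\to\infty}\|K^{\rm EW}_{21}\|\le c\tau^2,\qquad\limsup_{N\to\infty}\|K^{\rm TLS}_{21}-\epsilon F^*\|\le c\tau^2.$$

□

*Proof:* The bounds on $K^{\rm EW}$ follow from (13). For $K^{\rm TLS}$, apply Proposition 5.4. Given the nodes, the coefficients of $\Pi[\ell(\eta_i-A\xi_i)]$ are Gaussian with nonsingular covariance, which proves (i). They tend to zero as $N\to\infty$ by the strong law of large numbers. In case (ii), $\Pi[\ell(F(x_i))]=\ell\circ F$, and the claim follows. ∎

For instance, take $F\ne0$ and $\sigma=\epsilon$ in (ii). The pooled method recovers the quadratic term with relative error $O(\epsilon)$. NREDMD retains only a fraction $O(\epsilon)$ of it, even with unlimited data.

### C. Collapse to a Linear Model

For quadratic dictionaries and generic data, the remaining nonlinear part disappears with the noise.

*Theorem 5.6: (Vanishing-Noise Limit of NREDMD):* Let $d=2$ and $n\ge2$. There is $N_0(n)$ such that the following holds for each $N\ge N_0(n)$ and Lebesgue-almost every $(x_i,F(x_i))_{i\le N}\in\mathbb R^{2nN}$. For every invertible $A$ and every realization of $(\xi_i,\eta_i)_{i\le N}$, there are $c,\epsilon_0>0$ such that every minimizer satisfies

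$$\inf_{A'\in\mathbb R^{n\times n}}\|K^{\rm EW}-K^{A'}\|\le c\,\epsilon\sigma\qquad\text{whenever }0<\sigma\le\epsilon\le\epsilon_0.$$

In particular, for fixed $\epsilon\in(0,\epsilon_0]$, every limit point of $K^{\rm EW}$ as $\sigma\to0$ is the Koopman matrix of a linear system. □

*Proof:* *Step 1: the generic set.* Let $k=\binom{n+3}{3}$ and $N\ge\binom{n+4}{4}$. For almost all nodes, no nonzero polynomial of degree at most $3$ vanishes at $k$ of them, and none of degree at most $4$ vanishes at all of them. Fix such nodes. Assumption 5.1 then holds for some $\Lambda$.

Let $\mathcal M$ be the space of symmetric $n\times n$ matrices $\Omega(x)$ whose entries are polynomials of degree at most $3$. For $u\in\mathbb R^n$, put $W_u=|u|^2I-uu^T$. For $L\in\mathbb R^{n\times n}$, put $u_i=F(x_i)-Lx_i$. Consider the equations

$$W_{u_i}\Omega(x_i)W_{u_i}=0\quad\text{for all }i,\qquad\Omega\in\mathcal M\setminus\{0\}. \tag{19}$$

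A nonzero quadratic form vanishes identically on at most two hyperplanes. So whenever $\Omega(x_i)\ne0$, (19) confines $u_i$ to at most two lines. This applies to all but fewer than $k$ indices.

The semialgebraic set of triples $(L,\Omega,(F(x_i))_i)$ satisfying (19) thus has dimension at most $n^2+\dim\mathcal M+nk+N$. Since $n\ge2$, this is less than $nN$ for large $N$. Hence, for almost all values $(F(x_i))_i$, (19) has no solution $(L,\Omega)$. For such values, compactness gives

$$\|\Omega\|\le c\sum_i\|W_{u_i}\Omega(x_i)W_{u_i}\|, \tag{20}$$

uniformly for $L$ in any given bounded set, where $\|\Omega\|$ is any fixed norm on $\mathcal M$.

*Step 2: the estimate.* Define $A'$ by $K^{\rm EW}_{11}\ell=\ell\circ A'$. By Theorem 5.3 and $\tau\le2\epsilon$, the matrix $L=(A'-A)/\epsilon$ is bounded. For small $\epsilon_0$, $A'$ has a bounded inverse. Note that $y_i-A'x_i=\epsilon u_i$.

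Let $E=K^{\rm EW}-K^{A'}$. For every linear form $\ell$, the polynomial $E\ell$ is homogeneous quadratic. Define $\Omega\in\mathcal M$ through the quadratic form

$$\Omega(x)[\ell]=\big(E(\ell^2)\big)(x)-2\,\ell(A'x)\,(E\ell)(x).$$

Its cubic part in $x$ determines $E\ell$, and the remainder is $E(\ell^2)$. Hence $\|E\|\le c\|\Omega\|$.

Let $\ell$ be a unit form with $\ell(u_i)=0$, and take $g=(\ell-\ell(y_i))^2$. Since $\ell(y_i)=\ell(A'x_i)$, the polynomial $g$ vanishes to second order at $y_i$, and $K^{A'}g$ does so at $x_i$. Moreover, $(Eg)(x_i)=\Omega(x_i)[\ell]$. Lemma 5.2 gives

$$|\Omega(x_i)[\ell]|\le c\,\frac\tau\sigma\big(\sigma^2+\sigma\|E\|\big)\le c\,\epsilon\,(\sigma+\|E\|).$$

By (20), $\|E\|\le c\epsilon(\sigma+\|E\|)$. For small $\epsilon_0$, this yields $\|E\|\le c\epsilon\sigma$. The last claim follows because $A'$ stays bounded. ∎

## VI. EXAMPLES

The first example shows that the noise law matters in Section IV. The second illustrates the mechanism of Section V.

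*Example 6.1 (Translation with a Sinusoidal Dictionary):* Let $T(x)=x+\theta$ on $\mathbb R$ and $D(x)=[\cos\sqrt2x,\ \sin\sqrt2x]$. The span is invariant, and $\bar K$ is a rotation. With Gaussian noise, $|D|=1$ and $|b|=1-e^{-\sigma^2}<1$. Under Assumption 3.1, the data therefore meet Assumptions 4.2–4.5 and the row bounds of [1]. Nevertheless, Theorem 4.3 shows that the minimizers differ with probability tending to one.

Now let the noise have the Laplace density $e^{-|s|}/2$. Its characteristic function $\varphi(\omega)=1/(1+\omega^2)$ satisfies $\varphi(2\sqrt2)=\varphi(\sqrt2)^2=1/9$. It follows that $C(x)=\frac49I$ for all $x$, and the two costs coincide. So Corollary 4.2 and Theorem 4.3 do not extend to arbitrary noise laws.

*Example 6.2 (Weakly Nonlinear Scalar Map):* Let $T(x)=x+\epsilon x^2$ and $D(x)=[x,x^2]$. Noise-free EDMD reproduces the state equation exactly. Suppose that NREDMD returns $K^{\rm EW}x=\alpha x+\gamma x^2$, where $\alpha=1+O(\tau)$ by (13). The square of this polynomial contains the term $2\alpha\gamma x^3$, while $K^{\rm EW}(x^2)$ has no cubic term. The product rule (14) therefore forces $\gamma=O(\tau^2)$, although the true value is $\epsilon$.

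## VII. CONCLUSIONS

Under Gaussian noise, only affine dictionaries have a constant lifted covariance. In the setting of Theorem 4.3, they are also the only invariant dictionaries for which NREDMD is asymptotically equivalent to its closed-form version. For monomial dictionaries near a linear system, in the regime of Theorem 5.3, the individual weights impose an approximate product rule. This removes spurious nonlinear terms to high order, and it also removes true nonlinear terms that the pooled method keeps. The two methods should therefore be treated as different estimators. We have not determined whether the exponents in (13) are sharp, nor what happens when $d\ge3$ and $\epsilon\gg\sigma$, or far from linear dynamics.
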